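\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm i}
\newcommand{\hB}{\widehat B}
\newcommand{\hD}{\widehat D}
\newcommand{\hz}{\widehat z}
\newcommand{\hh}{\widehat h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[Canonical correlations with an imaginary ridge]{Root-$n$ inference in multiple canonical correlation analysis without compactness or spectral gaps}
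\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Canonical correlations of random vectors can be estimated at the rate $n^{-1/2}$, with normal limits. In kernel and functional canonical correlation analysis (CCA), the sample problem must be regularized, and the existing theory relies on compactness, spectral gaps or eigenvalue decay. We show that none of these is needed if the ridge parameter is imaginary. For any fixed number of features and possibly dependent units, we obtain two results:

(1) Every canonical correlation that has weight functions is estimated at the rate $n^{-1/2}$ by an eigenvalue of one explicit matrix, even if it lies in the essential spectrum. If it is simple, the real part of that eigenvalue has the same limit law as if the weight functions were known, and the weight functions are estimated consistently. The imaginary parts separate such eigenvalues from spurious ones.

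(2) If weight functions do not exist, the same procedure still estimates a simple isolated leading eigenvalue. Its rate is optimal for functional data with finite fourth moments. In that class, existence of the weight functions is the threshold for $\sqrt n$-consistency.

Two explicit models with non-compact correlation operators illustrate the theory.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Canonical Correlation Analysis (CCA) goes back to Hotelling \cite{Hotelling}. It describes the dependence between two features by their most strongly correlated transformations, and multiple CCA \cite{Kettenring} does the same for $L\ge2$ features. For random vectors and linear transformations, the limit laws of the sample canonical correlations have long been known \cite{Hotelling,Hsu}.

If the transformations range over a Reproducing Kernel Hilbert Space (RKHS), or if the features are curves, canonical correlations are eigenvalues of a correlation operator that is bounded but need not be compact. G\'orecki, Krzy\'sko, Gnettner and Kokoszka \cite{GKGK} observe that compactness cannot be checked in applications, that the decay of the covariance eigenvalues is unknown, and that experimental units are often dependent. They seek a large sample theory free of these assumptions. This paper gives such a theory, with the parametric rate and a limit law. It also removes the assumption that the eigenvalue of interest is isolated.

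\subsection*{A motivating example}
Suppose that an oscillation with a uniformly distributed phase $\Theta$ is measured twice on each unit:
\begin{equation}\label{e:osc}
X_1=\cos\Theta,\qquad X_2=\cos(\Theta+\alpha),\qquad \alpha/\pi\notin\mathbb Q .
\end{equation}
The nonlinear canonical correlations are $\pm\cos k\alpha$, $k\ge1$, and the transformations are the Chebyshev polynomials; see Section~\ref{ss:osc}. These numbers are dense in $[-1,1]$. The correlation operator is thus not compact and has no isolated eigenvalue. For every fixed $j$, the $j$th largest eigenvalue computed by ordinary kernel CCA tends to $1$, whatever the value of $\alpha$.

Ordinary kernel CCA solves $\hB h=z(\hD+\epsilon_nI)h$, where $\hB$ collects the sample covariances between features and $\hD$ those within features. We solve instead
\begin{equation}\label{e:main}
(\hB+\ii\epsilon_nI)\,h=z\,\hD h,\qquad \ii=\sqrt{-1},\quad \epsilon_n=c\,n^{-1/2}.
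\end{equation}
In model \eqref{e:osc}, the two solutions $z$ closest to the real axis give asymptotically normal estimators of $\pm\cos\alpha$. The other solutions, taken in order of increasing imaginary part, do the same for the other canonical correlations.

\subsection*{Connections to previous research}
Leurgans, Moyeed and Silverman \cite{LMS} showed that functional CCA must be regularized. Fukumizu, Bach and Gretton \cite{FBG} proved consistency of kernel CCA for a compact correlation operator. Rates under eigenvalue decay conditions are given in \cite{FanLian,ZhouChen}. Cupidon et al.\ \cite{Cupidon} proved asymptotic normality for a \emph{fixed} ridge parameter, so that their target is a regularized correlation. They remark that, for a vanishing parameter, the rate will depend on the unknown covariance eigenvalues. Sufficient conditions for the existence of weight functions are given in \cite{HMW} for $L=2$ and in \cite{YT} for general $L$.

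For simple isolated eigenvalues, \cite[Theorem 1]{GKGK} states a rate that is at best $n^{-1/5}$. Its proof uses bounded inverse square roots of the covariance operators. These operators have finite trace, so that step requires finite dimension. We show that, in infinite dimension, simplicity and isolation alone imply no rate for any estimator.

Imaginary perturbations have been used elsewhere. Kuo and Cohen \cite{KuoCohen} shift the normal equations of a finite-dimensional regression by an imaginary number, and note that the real part of the solution changes only to second order. Dissipative perturbations are a known remedy for spurious eigenvalues of differential operators \cite{MS}. The closest idea comes from diffusions with a large drift. There, the eigenfunctions of the drift that have finite Dirichlet energy govern the decay of solutions \cite{CKRZ} and the limit of the spectral gap \cite{FHPS}. The weak compactness argument for Theorem~\ref{t:rate}(b) follows that literature. Giannakis \cite{Giannakis} computes Koopman eigenfunctions by adding a small diffusion and orders them by energy. These works do not derive sampling distributions.

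\subsection*{Contributions}
Our main result is the expansion
\[
\hz_\rho=\rho+\ip{(\hB-\rho\hD)g}{g}+\ii\epsilon_n\|g\|^2+o_P(n^{-1/2})
\]
for a solution $\hz_\rho$ of \eqref{e:main}. It holds for every simple canonical correlation $\rho$ with weight vector $g$. To first order, the sampling error is real and the regularization bias is imaginary. The only requirement on the sample is a limit theorem for its covariance operators. We know of no earlier limit law for unregularized canonical correlations in this generality, even for independent units and a compact correlation operator.

Under the weaker sampling assumption of \cite{GKGK}, we obtain the rate $n^{-1/2}$ for canonical correlations of any multiplicity, and we show that there are no spurious solutions near the real axis. Lower bounds show that the existence of $g$ cannot be dropped, and that no rate is possible for $g$ itself without further assumptions.

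\subsection*{Organization of the paper}
Section~\ref{sec:kcca} defines the estimator and develops its theory in the kernel setting. Section~\ref{sec:fcca} treats functional data and contains the lower bounds. Two models are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:final} concludes.

\section{Multiple kernel canonical correlation analysis with an imaginary ridge}\label{sec:kcca}
Let $X=[X_1,\ldots,X_L]$, $L\ge2$, where $X_l$ takes values in a space with a measurable positive definite kernel $K_l$ and RKHS $\mathcal H_l$. For repeated measures data, $X_l$ is the matrix of all measurements of feature $l$ on one unit. The covariance operators are defined by
\[
\ip{C_{l,m}g_m}{g_l}=\Cov(g_l(X_l),g_m(X_m)).
\]
Under Assumption~\ref{a:mom} below, they are of trace class. On $\mathcal H=\bigoplus_l\mathcal H_l$, let $D$ be the diagonal part and $B$ the off-diagonal part of the operator matrix $(C_{l,m})$.

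Functions in $\ker C_{l,l}$ are almost surely constant and affect neither the population problem nor the sample problem. We therefore replace $\mathcal H_l$ by $(\ker C_{l,l})^\perp$, so that $D$ is injective.

\begin{Definition}\label{d:cc}
A real number $\rho$ is a \emph{canonical correlation} if $\mathcal E_\rho=\ker(B-\rho D)\neq\{0\}$. It is \emph{simple} if $\dim\mathcal E_\rho=1$. A \emph{weight vector} for $\rho$ is an element $g\in\mathcal E_\rho$ with $\ip{Dg}{g}=1$. We write $\kappa(\rho)$ for the least value of $\|g\|^2$ over these vectors, and set $\mathcal R_M=\{\rho:\kappa(\rho)\le M\}$.
\end{Definition}

The least value is attained because $D$ is compact. Canonical correlations are the stationary values of the multiple CCA criterion
\[
\sum_{l\ne m}\Cov(g_l(X_l),g_m(X_m))\qquad\text{subject to}\qquad\sum_l\Var(g_l(X_l))=1 .
\]
The equation $Bg=\rho Dg$ is equation (4) of \cite{GKGK}.

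\begin{Remark}\label{r:R}
Since $-D\le B\le(L-1)D$, there is a unique self-adjoint operator $R$ with
\[
B=D^{1/2}RD^{1/2},\qquad -I\le R\le(L-1)I .
\]
This is the \emph{correlation operator}, denoted by $\mathfrak C_L$ in \cite{GKGK}. The canonical correlations are the eigenvalues of $R$ that have an eigenvector of the form $f=D^{1/2}g$.

They may be dense in an interval, but each $\mathcal R_M$ is finite. Indeed, the vectors $f=D^{1/2}g$ belonging to distinct $\rho$ are orthonormal, and $1=\ip{D^{1/2}f}{g}^2\le\ip{Df}{f}\|g\|^2$. Hence $\sum_\rho1/\kappa(\rho)\le\tr D$.
\end{Remark}

We observe units $X^{(1)},\ldots,X^{(n)}$. Put
\[
u_l^{(k)}=K_l(\cdot,X_l^{(k)})-\frac1n\sum_{j=1}^nK_l(\cdot,X_l^{(j)}),\qquad
\widehat C_{l,m}=\frac1n\sum_{k=1}^n\ip{\cdot}{u_m^{(k)}}\,u_l^{(k)},
\]
and form $\hB$ and $\hD$ from the $\widehat C_{l,m}$. We complexify $\mathcal H$, with the inner product linear in its first argument. Considering real and imaginary parts shows that complex vectors give the same value of $\kappa(\rho)$. Weight vectors are always taken to be real.

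\begin{Definition}\label{d:root}
Let $\epsilon=\epsilon_n>0$. A complex number $z$ is a \emph{root} if $(\hB+\ii\epsilon I)h=z\hD h$ for some $h\ne0$. We normalize $h$ by $\ip{\hD h}{h}=1$ and $\ip{\hD h}{\bar h}\ge0$.
\end{Definition}

Both $\hB$ and $\hD$ map into the finite-dimensional space $\mathcal V=\operatorname{ran}\hD$ and vanish on $\mathcal V^\perp$. Thus $h\in\mathcal V$, and the normalization is possible. Taking the inner product with $h$ gives
\begin{equation}\label{e:reim}
\re z=\ip{\hB h}{h}\in[-1,L-1],\qquad \im z=\epsilon\|h\|^2 .
\end{equation}
The roots are the eigenvalues of $\hD^{-1/2}(\hB+\ii\epsilon I)\hD^{-1/2}$ on $\mathcal V$. We count them with algebraic multiplicity.

\begin{Remark}
Write the centered Gram matrix $(\ip{u_l^{(j)}}{u_l^{(k)}})_{j,k}$ as $V_l\Gamma_lV_l^\top$, where $V_l$ has orthonormal columns and $\Gamma_l$ is diagonal and positive definite. In the corresponding eigenbasis of $\hD$, the above operator is the matrix
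\[
\begin{pmatrix}
\ii n\epsilon\,\Gamma_1^{-1}&V_1^\top V_2&\cdots&V_1^\top V_L\\
V_2^\top V_1&\ii n\epsilon\,\Gamma_2^{-1}&\cdots&V_2^\top V_L\\
\vdots&\vdots&\ddots&\vdots\\
V_L^\top V_1&V_L^\top V_2&\cdots&\ii n\epsilon\,\Gamma_L^{-1}
\end{pmatrix}.
\]
If $(x_1,\ldots,x_L)$ is a unit eigenvector, then, up to a common phase, $h_l$ has the coefficient vector $\sqrt n\,V_l\Gamma_l^{-1}x_l$ with respect to $u_l^{(1)},\ldots,u_l^{(n)}$.
\end{Remark}

We now list the assumptions.

\begin{Assumption}\label{a:mom}
The spaces $\mathcal H_l$ are separable, $\E K_l(X_l,X_l)<\infty$ for all $l$, and every unit has the distribution of $X$.
\end{Assumption}

\begin{Assumption}\label{a:eps}
$\epsilon_n=cn^{-1/2}$ for a constant $c>0$.
\end{Assumption}
Any $c$ is allowed, so the tuning requires no knowledge of the distribution.

\begin{Assumption}\label{a:rate}
In operator norm, $\delta_n:=\max\{\|\hB-B\|,\|\hD-D\|\}=O_P(n^{-1/2})$.
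\end{Assumption}
This is Assumption 4 of \cite{GKGK}. For limit laws we use its distributional form, which implies it.

\begin{Assumption}\label{a:clt}
The pair $\sqrt n(\hB-B,\hD-D)$ converges in distribution in the space of pairs of compact operators, equipped with the operator norm.
\end{Assumption}
The operators $B$ and $D$ are always compact, so this places no restriction on $R$.

\begin{Example}\label{ex:clt}
Assumption~\ref{a:clt} holds for independent units if $\E K_l(X_l,X_l)^2<\infty$ for all $l$ \cite{DPR}. It also holds if the embedded units $(K_l(\cdot,X_l^{(k)}))_{l\le L}$ form an $L^4$-$m$-approximable sequence \cite[Theorem 3]{KR}. In both cases, the cited result gives a Gaussian limit in Hilbert--Schmidt norm for the whole matrix $\sqrt n(\widehat C_{l,m}-C_{l,m})$.
\end{Example}

The matrix that defines the roots is not normal, so an approximate eigenvector does not automatically produce a nearby eigenvalue. The following deterministic inequality provides this step. Let $\mu_j$ and $\widehat\mu_j$ be the eigenvalues of $D$ and $\hD$, and put
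\[
\tau(t)=\sum_j\min\{\mu_j,t\},\qquad\widehat\tau(t)=\sum_j\min\{\widehat\mu_j,t\}.
\]
Since $\tr D<\infty$, we have $\tau(t)\to0$ as $t\to0$. Let $d_n(\rho)$ denote the distance from $\rho$ to the nearest root.

\begin{Lemma}\label{l:det}
For every real $\rho$ and every $g\ne0$,
\[
\frac{\ip{\hD g}{g}}{\|g\|^2+\epsilon^{-2}\|(\hB-\rho\hD)g\|^2}\le2\,\widehat\tau\Big(\frac{\epsilon}{d_n(\rho)}\Big).
\]
\end{Lemma}
\begin{proof}
We may assume that $\hD g\ne0$. Projecting $g$ onto $\mathcal V$ can only increase the left side, so we work in $\mathcal V$. Let $z_j$ be the roots, and put
\[
H=(\hB-\rho\hD)/\epsilon,\qquad w_j=(z_j-\rho)/\epsilon,\qquad W=\min_j|w_j|.
\]
Then $\det(H-x\hD+\ii I)=\det\hD\cdot\prod_j(w_j-x)$. For real $x$, the imaginary part of the logarithmic derivative of this identity gives
\[
p(x):=\tr\big[\hD\big(I+(H-x\hD)^2\big)^{-1}\big]=\sum_j\frac{\im w_j}{|w_j-x|^2}.
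\]
Every $\im w_j$ is positive by \eqref{e:reim}. Moreover,
\[
\frac1{|w_j-x|^2}+\frac1{|w_j+x|^2}\ge\frac2{|w_j|^2+x^2}\ge\frac{2}{|w_j|^2(1+x^2/W^2)}.
\]
Integrating over $0\le x\le W$ yields $\int_{-W}^Wp(x)\,dx\ge\frac\pi2Wp(0)$.

On the other hand, $p$ is the derivative of $-\tr\arctan(H-x\hD)$, so
\[
\int_{-W}^Wp(x)\,dx=\tr\arctan(H+W\hD)-\tr\arctan(H-W\hD).
\]
We bound this by the standard spectral shift argument. Add a positive rank-one matrix of trace $s$ to a Hermitian matrix. By interlacing, the eigenvalues cross non-overlapping intervals of total length $s$. Hence $\tr\arctan$ increases by at most $\min\{\pi,s\}$. Adding $2W\hD$ one eigenvector at a time, we obtain
\[
\int_{-W}^Wp(x)\,dx\le\sum_j\min\{\pi,2W\widehat\mu_j\}\le\pi W\,\widehat\tau(1/W).
\]
Thus $p(0)\le2\widehat\tau(1/W)$. Finally, $p(0)$ is the trace of the positive matrix $(I+H^2)^{-1/2}\hD(I+H^2)^{-1/2}$. It is therefore at least $\ip{\hD g}{g}/\ip{(I+H^2)g}{g}$.
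\end{proof}

The first theorem says that every canonical correlation is found, and that nothing else is found near the real axis. In the proofs we write
\[
Z_n(z)=\epsilon^{-1}\big[(\hB-B)-z(\hD-D)\big].
\]
If $z$ is a root with vector $h$, and $g\in\mathcal E_\rho$, then $\ip{(B-\rho D)h}{g}=0$. Consequently,
\begin{equation}\label{e:test}
(z-\rho)\ip{\hD h}{g}=\epsilon\,\ip{(Z_n(\rho)+\ii I)h}{g}.
\end{equation}

\begin{Theorem}\label{t:rate}
Let Assumptions~\ref{a:mom}--\ref{a:rate} hold.
\begin{enumerate}
\item[(a)] For every canonical correlation $\rho$, we have $d_n(\rho)=O_P(n^{-1/2})$. More precisely, if $t,u>0$ and $2u\epsilon_n\kappa(\rho)\le1$, then
\begin{equation}\label{e:finite}
\mathbb P\big(d_n(\rho)>\epsilon_n/t\big)\le\mathbb P(\delta_n>u\epsilon_n)+4\kappa(\rho)(1+L^2u^2)\,\tau(t).
\end{equation}
\item[(b)] For every $M>0$,
\[
\max\{\dist(z,\mathcal R_M):\ z\text{ is a root and }\im z\le M\epsilon_n\}=O_P(n^{-1/2}).
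\]
Here an empty maximum is $0$ and $\dist(z,\emptyset)=\infty$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) Let $\Pi$ project onto the eigenvectors of $D$ with eigenvalues greater than $t$. Then $\widehat\tau(t)\le t\tr\Pi+\tr((I-\Pi)\hD)$. Centering at the sample mean can only reduce a sum of squares, so $\E\hD\le D$ under any dependence. It follows that $\E\widehat\tau(t)\le\tau(t)$.

Take a weight vector with $\|g\|^2=\kappa(\rho)$. If $\delta_n\le u\epsilon$, then $\ip{\hD g}{g}\ge1/2$. Since $|\rho|\le L-1$, also $\|(\hB-\rho\hD)g\|\le Lu\epsilon\|g\|$. If in addition $d_n(\rho)>\epsilon/t$, Lemma~\ref{l:det} gives
\[
\widehat\tau(t)\ge\frac1{4\kappa(\rho)(1+L^2u^2)} .
\]
Markov's inequality proves \eqref{e:finite}. The rate follows by taking $u$ large and then $t$ small.

(b) Fix $u>0$. It suffices to prove the following deterministic statement: for all large $n$, if $\delta_n\le u\epsilon_n$, then every root with $\im z\le M\epsilon_n$ satisfies
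\begin{equation}\label{e:nospur}
\dist(z,\mathcal R_M)\le2M(1+Lu)\epsilon_n .
\end{equation}
Suppose that this fails along a sequence of samples and roots $z_n$, with vectors $h_n$. By \eqref{e:reim}, $\|h_n\|^2\le M$. Along a subsequence, $z_n\to\rho\in[-1,L-1]$ and $h_n\to h$ weakly. Since $B$ and $D$ are compact, $\hB h_n\to Bh$ and $\hD h_n\to Dh$ in norm. Hence
\[
Bh=\rho Dh,\qquad\ip{Dh}{h}=1,\qquad\|h\|^2\le M,
\]
so $\rho\in\mathcal R_M$. Apply \eqref{e:test} to $z_n$, $h_n$ and $h\in\mathcal E_\rho$. As $\ip{\hD h_n}{h}\to1$, we get $|z_n-\rho|\le(1+o(1))M(1+Lu)\epsilon_n$. This is a contradiction.
\end{proof}

We can now state the main result. Let $\hz_\rho$ be a root nearest to $\rho$, and let $\hh_\rho$ be its vector. Part (a) describes this root. Parts (b) and (c) show how to select it without knowing $\rho$.

\begin{Theorem}\label{t:main}
Let Assumptions~\ref{a:mom}, \ref{a:eps} and~\ref{a:clt} hold.
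\begin{enumerate}
\item[(a)] If $\rho$ is a simple canonical correlation with weight vector $g$, then
\begin{equation}\label{e:exp}
\hz_\rho=\rho+\ip{(\hB-\rho\hD)g}{g}+\ii\epsilon_n\|g\|^2+o_P(n^{-1/2}),\qquad\min_\pm\|\hh_\rho\pm g\|=o_P(1).
\end{equation}
The distance from $\rho$ to the remaining roots, multiplied by $\sqrt n$, tends to infinity in probability.
\item[(b)] Suppose that every $\rho\in\mathcal R_M$ is simple and has $\kappa(\rho)<M$. Then, with probability tending to one, the roots with $\im z\le M\epsilon_n$ are exactly the $\hz_\rho$, $\rho\in\mathcal R_M$.
\item[(c)] Let $\rho_1>\cdots>\rho_k$ be simple canonical correlations with weight vectors $g^{(1)},\ldots,g^{(k)}$. Suppose that they are the first $k$ successive maxima of the criterion, that is,
\[
\ip{Bh}{h}\le\rho_k\ip{Dh}{h}\quad\text{whenever }\ip{Dh}{g^{(j)}}=0\text{ for all }j<k .
\]
Then, with probability tending to one, the $k$ roots with the largest values of $\re z-\im z$ are $\hz_{\rho_1},\ldots,\hz_{\rho_k}$, in this order.
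\end{enumerate}
\end{Theorem}
\begin{proof}
Each assertion depends only on the sequence of laws of $(\hB,\hD)$. The compact operators on $\mathcal H$ form a separable Banach space. By Skorokhod's representation theorem, we may therefore argue along a fixed sequence for which
\begin{equation}\label{e:sk}
\epsilon_n^{-1}(\hB-B)\ \text{ and }\ \epsilon_n^{-1}(\hD-D)\ \text{ converge in norm to compact operators.}
\end{equation}

(a) For the moment, let $\rho$ have any multiplicity. Put $A=B-\rho D$, $Z_n=Z_n(\rho)$ and $Z=\lim Z_n$. Let $P$ be the orthogonal projection onto $\mathcal E_\rho=\ker A$. Define
\[
S_n=\epsilon(\hB-\rho\hD+\ii\epsilon I)^{-1},\qquad S=(PZP+\ii I)^{-1}P .
\]
Since $\hB-\rho\hD$ is self-adjoint, $\|S_n\|\le1$. This bound takes the place of a spectral gap.

We claim that $S_n\to S$ strongly. By the definition of $S_n$,
\begin{equation}\label{e:res}
S_nA+\epsilon S_n(Z_n+\ii I)=\epsilon I .
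\end{equation}
Hence $\|S_nA\|\to0$. The range of $A$ is dense in $\mathcal E_\rho^\perp$, so $S_n(I-P)\to0$ strongly. For $v\in\mathcal E_\rho$, equation \eqref{e:res} reads $S_n(Z_n+\ii I)v=v$. Together with the previous step, this gives $S_nP(Z+\ii I)v\to v$. The map $v\mapsto P(Z+\ii I)v$ is a bijection of $\mathcal E_\rho$, and its inverse is the restriction of $S$. The claim follows.

Because $D$ is compact and $\hD\to D$ in norm, we conclude that
\begin{equation}\label{e:T}
T_n:=S_n\hD\longrightarrow T:=SD\qquad\text{in operator norm.}
\end{equation}
The operator $T_n$ vanishes on $\mathcal V^\perp$, and on $\mathcal V$ it equals $\epsilon[\hD^{-1}(\hB+\ii\epsilon I)-\rho I]^{-1}$. Its nonzero eigenvalues are thus the numbers $\epsilon/(z-\rho)$, where $z$ runs over the roots. The eigenvectors and algebraic multiplicities are those of the roots.

We use the following standard fact \cite[Chapter IV, \S3]{Kato}. Let compact operators $T_n$ converge in norm to $T$, and let $r>0$ not be the modulus of an eigenvalue of $T$. Then the eigenvalues of $T_n$ of modulus greater than $r$ converge to those of $T$, counted with algebraic multiplicity.

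Now let $\rho$ be simple. Then $T$ has range $\mathbb Cg$, and
\[
Tg=g/w,\qquad w=\ip{Zg}{g}+\ii\|g\|^2 .
\]
So exactly one eigenvalue of $T_n$ tends to $1/w$, and the others tend to zero uniformly. This means that $(\hz_\rho-\rho)/\epsilon\to w$, while $|z-\rho|/\epsilon\to\infty$ uniformly over the other roots. The expansion of $\hz_\rho$ follows, since $\epsilon\ip{Z_ng}{g}=\ip{(\hB-\rho\hD)g}{g}$.

The unit vectors $v_n=\hh_\rho/\|\hh_\rho\|$ satisfy $v_n=wTv_n+o(1)$, so they approach $\mathbb Cg$. The normalization $\ip{\hD\hh_\rho}{\hh_\rho}=1$ then gives $\hh_\rho=a_ng+o(1)$ with $|a_n|=1$. The second normalization in Definition~\ref{d:root} gives $a_n^2\to1$. This proves (a).

(b) The set $\mathcal R_M$ is finite. By \eqref{e:nospur} and (a), every root in the strip is eventually one of the $\hz_\rho$, $\rho\in\mathcal R_M$. Conversely, $\im\hz_\rho/\epsilon\to\kappa(\rho)<M$.

(c) Write $s(z)=\re z-\im z$. By (a), $s(\hz_{\rho_j})=\rho_j+O(\epsilon)$. Suppose that the assertion fails for infinitely many $n$. Along these $n$, there is a root $z$, different from all the $\hz_{\rho_j}$, with $s(z)\ge\rho_k-b\epsilon$ for a constant $b$. Let $h$ be its vector.

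Suppose first that $\|h\|$ is bounded along a subsequence. By \eqref{e:nospur}, along a further subsequence, $z=\rho+O(\epsilon)$ for a canonical correlation $\rho\ge\rho_k$. Weight vectors of distinct canonical correlations are $D$-orthogonal, so the hypothesis forces $\rho\in\{\rho_1,\ldots,\rho_k\}$. This contradicts the last assertion of (a). Hence $\|h\|\to\infty$.

The unit vectors $v=h/\|h\|$ satisfy $\ip{Dv}{v}\le\|h\|^{-2}+\delta_n\to0$. Since $D$ is injective, $v\to0$ weakly. By \eqref{e:sk}, $\ip{Z_n(\rho_k)h}{h}=o(\|h\|^2)$. Put $c_j=\ip{Dh}{g^{(j)}}$. The hypothesis, applied to $h-\sum_{j<k}c_jg^{(j)}$, shows that $\ip{(B-\rho_kD)h}{h}\le L\sum_{j<k}|c_j|^2$. With \eqref{e:reim}, we obtain for large $n$
\begin{equation}\label{e:order}
-b\epsilon\le s(z)-\rho_k\le L\sum_{j<k}|c_j|^2-\tfrac12\epsilon\|h\|^2 .
\end{equation}

It remains to bound the $c_j$. The quantity $\epsilon\|h\|^2=\re z-s(z)$ is bounded, so $\epsilon\|h\|\to0$. Also,
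\[
c_j=\ip{\hD h}{g^{(j)}}+O(\epsilon\|h\|).
\]
The operators $\hB$, $\hD$ and $I$ are symmetric for the bilinear form $\ip{x}{\bar y}$. Since $z\ne\hz_{\rho_j}$, it follows that $\ip{\hD h}{\overline{\hh_{\rho_j}}}=0$. Now $\|\hD h\|\le\|\hD\|^{1/2}$ and (a) imply $c_j\to0$. By \eqref{e:order}, $s(z)\to\rho_k$, so $z$ stays away from $\rho_1,\ldots,\rho_{k-1}$. Equation \eqref{e:test} then improves the bound to $c_j=O(\epsilon\|h\|)$ for $j<k$. Dividing \eqref{e:order} by $\epsilon\|h\|^2$ and passing to the limit gives $0\le-1/2$, a contradiction.
\end{proof}

By \eqref{e:exp}, the estimator $\widehat\rho=\re\hz_\rho$ differs by $o_P(n^{-1/2})$ from $\ip{\hB g}{g}/\ip{\hD g}{g}$. The latter is the statistic one would use if $g$ were known. In particular, the limit law of $\widehat\rho$ does not depend on $c$.

\begin{Corollary}\label{c:clt}
In the setting of Theorem~\ref{t:main}(a), let $(G_B,G_D)$ be the limit in Assumption~\ref{a:clt}. Then $\sqrt n(\widehat\rho-\rho)$ converges in distribution to $\ip{(G_B-\rho G_D)g}{g}$. For independent units with $\E K_l(X_l,X_l)^2<\infty$ for all $l$, the limit is $N(0,\sigma^2)$, where
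\[
\sigma^2=\E\psi(X)^2,\qquad\psi(X)=\sum_{l\ne m}U_lU_m-\rho\sum_lU_l^2,\qquad U_l=g_l(X_l)-\E g_l(X_l).
\]
In that case, define $\widehat\psi$ by substituting $\widehat\rho$, $\re\hh_\rho$ and sample means for $\rho$, $g$ and expectations. Then $n^{-1}\sum_k\widehat\psi(X^{(k)})^2\to\sigma^2$ in probability.
\end{Corollary}
\begin{proof}
The first claim is immediate from \eqref{e:exp}. For independent units,
\[
\ip{(\hB-\rho\hD)g}{g}=\frac1n\sum_k\psi(X^{(k)})+O_P(1/n),\qquad\E\psi(X)=0,
\]
which gives the second claim. By \eqref{e:exp}, $|\widehat\psi(x)-\psi(x)|\le\eta_n(1+\sum_lK_l(x_l,x_l))$, where $\eta_n=o_P(1)$ does not depend on $x$. The law of large numbers gives the last claim.
\end{proof}

\begin{Remark}
Relation \eqref{e:T} also covers $\dim\mathcal E_\rho=q<\infty$. The nonzero eigenvalues of $T$ are then the reciprocals of the eigenvalues of $(PDP)^{-1}(PZP+\ii I)$ on $\mathcal E_\rho$. Hence exactly $q$ roots lie within $O_P(n^{-1/2})$ of $\rho$. Taking the trace shows that their mean has the expansion in \eqref{e:exp}, averaged over a $D$-orthonormal basis of $\mathcal E_\rho$.
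\end{Remark}

\begin{Remark}
The proofs of Theorems~\ref{t:rate} and~\ref{t:main} do not use the particular sequence $\sqrt n$. It may be replaced, in the assumptions and the conclusions, by any sequence tending to infinity. This allows slower rates and non-normal limits, as under long memory.
\end{Remark}

We next consider an eigenvector $f$ of $R$ that need not have the form $D^{1/2}g$. Put
\[
\omega(t)=t\,\ip{(D+tI)^{-1}f}{f}.
\]
By the spectral theorem, $\omega(t)\to0$ as $t\to0$. Moreover, $\omega(t)=O(t)$ if and only if $f=D^{1/2}g$ for some $g\in\mathcal H$.

\begin{Theorem}\label{t:rough}
Let Assumptions~\ref{a:mom}, \ref{a:eps} and~\ref{a:clt} hold. Suppose that the largest point $\rho$ of the spectrum of $R$ is a simple isolated eigenvalue with unit eigenvector $f$. Let $\hz$ be a root that maximizes $\re z-\im z$, and let $\hh$ be its vector. Then
\[
|\hz-\rho|+\dist\big(f,\mathbb C\,D^{1/2}\hh\big)^2=O_P\big(\omega(n^{-1/2})\big).
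\]
\end{Theorem}
\begin{proof}
We again assume \eqref{e:sk}. Choose $\gamma\in(0,1]$ such that $R_0:=R-\gamma\ip{\cdot}{f}f\le(\rho-\gamma)I$. Put
\[
Q=(D+\epsilon I)^{-1/2},\qquad U=D^{1/2}Q,\qquad N=\sqrt\epsilon\,Q,\qquad x=Uf .
\]
Then $U^2+N^2=I$, and $U\to I$ and $N\to0$ strongly. The number $\omega:=\omega(\epsilon)=\|Nf\|^2$ has the same order as $\omega(n^{-1/2})$. A number $z$ is a root if and only if
\[
F(z):=Q(\hB+\ii\epsilon I-z\hD)Q=U(R-zI)U+\ii N^2+NZ_n(z)N
\]
has a nontrivial kernel. By \eqref{e:sk}, $\|NZ_n(z)N\|\to0$ uniformly on bounded sets.

Consider the operator $G(z)=F(z)-\gamma\ip{\cdot}{x}x$ and the triangle
\[
\Omega=\{z:\ \re z-\im z>\rho-\gamma/2,\ \re z<L,\ \im z>-1\}.
\]
For $z\in\overline\Omega$, unit vectors $y$ and large $n$,
\[
(\im-\re)\ip{G(z)y}{y}\ge\tfrac\gamma2\|Uy\|^2+\|Ny\|^2-o(1)\ge\gamma/4 .
\]
By the Lax--Milgram lemma, $G(z)^{-1}$ exists and is bounded uniformly in $n$ and $z\in\overline\Omega$. If $z_n\to z$ in $\overline\Omega$, then $G(z_n)\to R_0-zI$ strongly, and hence the inverses converge strongly. The roots in $\Omega$ are the zeros of the analytic function $1+\gamma\ip{G(z)^{-1}x}{x}$, which therefore converges uniformly on $\overline\Omega$ to $(\rho-z)/(\rho-\gamma-z)$. By Rouch\'e's theorem, $\Omega$ eventually contains exactly one root, and this root tends to $\rho$. By \eqref{e:reim}, it is $\hz$.

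The kernel of $F(\hz)$ is spanned by $G(\hz)^{-1}x$, which is not orthogonal to $x$. It thus contains a vector $x+v$ with $v\perp x$, and $G(\hz)v=F(\hz)v=-F(\hz)x$. From $(R-\rho I)f=0$ and $U^2=I-N^2$, we get
\begin{align*}
F(\rho)x&=-U(R-\rho I)N^2f+N(Z_n(\rho)+\ii I)Nx,\\
\ip{F(\rho)x}{x}&=\ip{(R-\rho I)N^2f}{N^2f}+\ip{(Z_n(\rho)+\ii I)Nx}{Nx}.
\end{align*}
Since $\|Nx\|\le\sqrt\omega$, the first expression is $O(\sqrt\omega)$, as is $F(\rho)^*x$. The second is $O(\omega)$. Furthermore,
\[
F(\hz)=F(\rho)-(\hz-\rho)Q\hD Q,\qquad\|Q\hD Q-U^2\|\to0 .
\]
So $v$ and $F(\hz)^*x$ are both $O(\sqrt\omega+|\hz-\rho|)$, and
\[
0=\ip{F(\hz)(x+v)}{x}=-(\hz-\rho)(1+o(1))+O(\omega+|\hz-\rho|^2).
\]
As $\hz\to\rho$, this gives $\hz-\rho=O(\omega)$. Finally, $D^{1/2}\hh$ is a nonzero multiple of $U(x+v)=f-N^2f+Uv=f+O(\sqrt\omega)$.
\end{proof}

\section{Multiple functional CCA}\label{sec:fcca}
Now let each feature be a random element $Y_l$ of a separable Hilbert space, for instance a vector of $p_l$ square-integrable curves. The canonical variables are $\ip{g_l}{Y_l}$. This is the setting of Section~\ref{sec:kcca} with $K_l(x,y)=\ip{x}{y}$, so Theorems~\ref{t:rate}--\ref{t:rough} apply without truncation to a finite basis. For independent units, $\E\|Y_l\|^4<\infty$ suffices for all of them.

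In this setting, we show that the rates for the correlations cannot be improved, and that the weight vectors in Theorem~\ref{t:main} admit no rate. As in the upper bounds, the distribution does not change with $n$.

\begin{Theorem}\label{t:lower}
Let $L=2$, let the units be independent, and let $r_n>0$.
\begin{enumerate}
\item[(a)] Let $\varphi:(0,1]\to(0,1]$ be nondecreasing, with $\varphi(t)/t$ nonincreasing, and let $r_n=o(\varphi(n^{-1/2}))$. For any sequence of estimators $\widetilde\rho_n$, there is a distribution with finite fourth moments that satisfies the hypotheses of Theorem~\ref{t:rough} with $\omega(t)=O(\varphi(t))$, and for which $\widetilde\rho_n-\rho$ is not $O_P(r_n)$.
\item[(b)] Let $r_n\to0$. For any sequence of estimators $\widetilde g_n$, there is a Gaussian distribution for which $2^{-1/2}$ is a simple canonical correlation, isolated in the spectrum of $R$, and its weight vector $g$ is such that $\min_\pm\|\widetilde g_n\pm g\|$ is not $O_P(r_n)$.
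\end{enumerate}
\end{Theorem}
\begin{proof}
We use the usual randomization argument for slow rates; compare \cite{DSGW}. The distributions are indexed by independent fair bits $\theta_k$, $k\ge1$. In (b), they are also indexed by independent variables $J_k$ that do not affect the target. We arrange sample sizes $n_k\uparrow\infty$ such that, whenever all indices other than $\theta_k$ and $J_k$ are fixed,
\begin{enumerate}
\item[(i)] the targets for $\theta_k=0$ and $\theta_k=1$ are at least $2kr_{n_k}$ apart;
\item[(ii)] the two laws of a sample of size $n_k$, averaged over $J_k$, are within $1/2$ in total variation.
\end{enumerate}
By the two-point testing bound, the probability of an error of at least $kr_{n_k}$ at sample size $n_k$ is at least $1/4$ on average over the indices. By the reverse Fatou lemma, its upper limit in $k$ is at least $1/4$ for some fixed choice of all the indices. For that distribution, the error is not $O_P(r_n)$. Below, we identify curves with their coefficient sequences in $\ell^2$.

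(a) Choose $n_k\uparrow\infty$ with $4^{-k-1}\varphi(n_k^{-1/2})\ge2kr_{n_k}$. Put
\[
\lambda_k=2^{-k}n_k^{-1/2},\qquad b_k^2=2^{-k}\varphi(\lambda_k)\ge4^{-k}\varphi(n_k^{-1/2}),\qquad b_0^2=1-\sum_{k\ge1}b_k^2 .
\]
Let $\xi_0,\xi_1,\ldots$ be standard normal. Let $s_k$ take each of the values $\pm\sqrt{2n_k}$ with probability $1/(4n_k)$, and be $0$ otherwise. All these variables are independent. Define a scalar feature and a functional feature by
\[
Y_1=\sum_{k\ge0}b_k\xi_k,\qquad Y_2=\big(\sqrt{\lambda_k}\,(\xi_k+\theta_ks_k)\big)_{k\ge1}.
\]
By Minkowski's inequality, $(\E\|Y_2\|^4)^{1/2}\le2\sum_k\lambda_k(\sqrt3+\sqrt{2n_k})<\infty$.

The coordinates of $Y_2$ are uncorrelated, and $\Var Y_1=1$. Hence $R$ has rank two. Its leading eigenvalue and eigenvector are
\[
\rho=\|a\|\le1,\qquad f=(1,a/\rho)/\sqrt2,\qquad\text{where } a=\big(b_k/\sqrt{1+\theta_k}\big)_{k\ge1}.
\]
The two monotonicity conditions give $\varphi(\lambda_k)\min\{1,t/\lambda_k\}\le\varphi(t)$. Therefore
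\[
\omega(t)\le t+\rho^{-2}\sum_{k\ge1}b_k^2\min\{1,t/\lambda_k\}\le t+\rho^{-2}\varphi(t)=O(\varphi(t)).
\]
Changing $\theta_k$ changes $\rho^2$ by $b_k^2/2$, and thus $\rho$ by at least $b_k^2/4$. This is (i). The two samples coincide unless $s_k\ne0$ for one of the $n_k$ units, which has probability at most $1/2$. This is (ii).

(b) Choose $n_k\uparrow\infty$ with $2kr_{n_k}\le2^{-k}$, and put $\beta_k=2^{-k}\theta_k$. Let $J_k$ be uniform on $\{1,\ldots,N_k\}$, with $N_k$ chosen below. From independent standard normal variables $\xi_k$, $\nu_k$ and $\nu_{k,j}$, form
\begin{align*}
\eta_k&=\xi_k+\nu_k,&&k\ge0,\\
\zeta_{k,j}&=\nu_{k,j}+\mathbf 1\{j=J_k\}(\xi_k-\beta_k\xi_0),&&k\ge1,\ 1\le j\le N_k.
\end{align*}
Let $Y_1$ have the coordinates $\xi_k/(k+1)$. Let $Y_2$ have the coordinates $\eta_k/(k+1)$ and $\zeta_{k,j}/((k+1)\sqrt{N_k})$. They are jointly Gaussian elements of $\ell^2$.

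The array $(\eta,\zeta)$ equals $F\xi$ plus independent standard noise, where $F$ is the bounded operator with
\[
\|Fx\|^2=\|x\|^2+\sum_{k\ge1}(x_k-\beta_kx_0)^2 .
\]
Consequently, $R$ is unitarily equivalent to the operator with off-diagonal blocks $V$ and $V^*$, where $V=(I+FF^*)^{-1/2}F$. Let $a=(1,\beta_1,\beta_2,\ldots)$. Then $F^*Fa=a$. For $x\perp a$, we have $\sum_{k\ge1}\beta_kx_k=-x_0$, and expanding the square gives $\|Fx\|^2\ge2\|x\|^2$. Thus $V^*V=F^*F(I+F^*F)^{-1}$ equals $1/2$ on $a$ and is at least $2/3$ on $a^\perp$.

It follows that $2^{-1/2}$ is a simple isolated eigenvalue of $R$. Its canonical variables are proportional to $\sum_ka_k\xi_k$ and $\sum_ka_k\eta_k$. Since $\sum_k(k+1)^2a_k^2<\infty$, a weight vector exists. It does not depend on the $J_k$, and its first component is $((k+1)a_k)_{k\ge0}/(\sqrt2\|a\|)$. As $\|a\|^2\le4/3$, changing $\theta_k$ switches the $k$th coordinate between $0$ and a number that is at least $2^{-k}$. This gives (i) for the distance up to sign.

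For (ii), take as reference the law of the sample in which the indicator term is deleted from block $k$. Condition on all variables other than the $\zeta_{k,j}$, $j\le N_k$. The mixture over $J_k$ then has density $N_k^{-1}\sum_j\Lambda_j$, where $\Lambda_j$ is the likelihood ratio of a Gaussian shift in coordinate $j$. Under the reference law, the $\Lambda_j$ are conditionally iid with mean one. Their conditional law depends only on the $n_k$ values of $\xi_k-\beta_k\xi_0$. By the law of large numbers in $L^1$ and dominated convergence,
\[
\E\Big|N_k^{-1}\sum_j\Lambda_j-1\Big|\to0\qquad\text{as }N_k\to\infty,
\]
at a speed that does not depend on the other blocks. Choose $N_k$ so that, for both values of $\theta_k$, the mixture is within $1/4$ of the reference law. Then (ii) holds.
\end{proof}

\begin{Remark}
With $\varphi(t)=t$, part (a) shows that the rate $n^{-1/2}$ is optimal when weight vectors exist. If $\varphi(t)/t\to\infty$ as $t\to0$, however slowly, then no estimator is $\sqrt n$-consistent on the class $\omega=O(\varphi)$. In this sense, existence is the exact threshold. By Theorem~\ref{t:rough}, the single choice $\epsilon_n=cn^{-1/2}$ attains the optimal rate for every $\varphi$. With $\varphi\equiv1$, part (a) shows that a simple isolated eigenvalue cannot be estimated at any prescribed rate, even if $R$ has rank two.
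\end{Remark}

\section{Illustrative examples}\label{sec:ex}
In both examples, the units are independent.

\subsection{An oscillation measured twice}\label{ss:osc}
Consider model \eqref{e:osc} with the kernel $e^{-|x-y|}$ on $[-1,1]$. Its RKHS is the Sobolev space with the norm
\[
\|u\|^2=\frac12\int_{-1}^1\big(u^2+(u')^2\big)+\frac12\big(u(-1)^2+u(1)^2\big).
\]
We work modulo constants. The Chebyshev polynomials, defined by $q_k(\cos\theta)=\cos k\theta$, belong to this space. For $j,k\ge1$,
\[
\Cov(q_j(X_l),q_k(X_l))=\tfrac12\mathbf 1\{j=k\},\qquad
\Cov(q_j(X_1),q_k(X_2))=\tfrac12\mathbf 1\{j=k\}\cos k\alpha .
\]
The $q_k$ are complete among the centered square-integrable functions of $X_l$. Hence the canonical correlations are the distinct numbers $\pm\cos k\alpha$. They are simple, with weight vectors $(q_k,\pm q_k)$.

Infinitely many of them exceed any level below $1$. Apply the min--max principle to the span of $j$ of the corresponding weight vectors. This shows that the $j$th largest eigenvalue of ordinary kernel CCA tends to $1$ for every vanishing ridge parameter.

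In contrast, $\kappa(\pm\cos\alpha)=14/3$, while for $k\ge2$,
\[
\kappa(\pm\cos k\alpha)\ge\int_{-1}^1(q_k')^2\ge\pi k^2/2>6 .
\]
By Theorem~\ref{t:main}(b), with probability tending to one, the strip $\im z\le5\epsilon_n$ contains exactly two roots, and these estimate $\pm\cos\alpha$. Wider strips add the other canonical correlations. For $\rho=\cos k\alpha$, the function in Corollary~\ref{c:clt} is $\psi=(1-\rho^2)\cos(2k\Theta+k\alpha)$. Thus, for every $k$,
\[
\sqrt n\,(\re\hz_{\cos k\alpha}-\cos k\alpha)\xrightarrow{d}N\big(0,\tfrac12\sin^4k\alpha\big).
\]

\subsection{Gaussian curves}
Let $Y_1$ and $Y_2$ be jointly Gaussian, and let $\rho\in(0,1)$ be any simple canonical correlation. The equation $Bg=\rho Dg$ implies that $U_1$ and $U_2$ have variance $1/2$ and correlation $\rho$. Corollary~\ref{c:clt} then gives $\sigma^2=(1-\rho^2)^2$, which is the classical variance for normal vectors. Hence
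\[
\sqrt n\,(\operatorname{artanh}\widehat\rho-\operatorname{artanh}\rho)\xrightarrow{d}N(0,1),
\]
and Fisher's confidence interval is asymptotically valid whatever the covariance eigenvalues are.

For instance, suppose that two features share a curve: $Y_l=[W,\xi_l]$. Here $W$ is a Brownian motion on $[0,1]$, independent of a standard bivariate normal pair $(\xi_1,\xi_2)$ with correlation $r\in(0,1)$. The canonical correlations $\pm1$ have infinite multiplicity, so every leading eigenvalue of the ordinary method again tends to $1$. However, $\kappa(\pm r)=1$ and $\kappa(\pm1)=\pi^2/4$. Theorem~\ref{t:main}(b) with $M=2$ shows that the two lowest roots estimate $\pm r$, and Fisher's interval applies to $r$.

\section{Concluding remarks}\label{sec:final}
Whenever the canonical equations have a solution, the corresponding correlation can be estimated at the same rate as in classical CCA. If it is simple, the estimator has the limit law it would have with known weights. The rest of the spectrum of the correlation operator plays no role, and dependence among the units enters only through the sample covariance operators. The method requires a single matrix eigenvalue problem.

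The results have three limitations. First, apart from \eqref{e:finite}, they are asymptotic statements for a fixed distribution. We have not studied the choice of $c$ and $M$ in small samples. Second, the existence of weight functions depends on the kernel, and it is a much stronger requirement for Gaussian kernels than for Sobolev kernels. When it fails, Theorem~\ref{t:rough} covers only the leading eigenvalue. Third, our lower bounds concern functional data, and the threshold for the parametric rate may be different for a particular bounded kernel.

\end{document}
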